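# Identifying a Stochastic Block Model Requires Superlinearly Many Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes a random graph must have before its distribution determines the $k$-block stochastic block model that generated it. About $2k$ nodes suffice when the blocks have distinct expected degrees. Without that condition, the published bounds range from linear to quadratic in $k$, and it has been open whether $O(k)$ nodes always suffice. We prove that they do not. We construct two non-isomorphic $k$-block models that generate the same distribution on $\Omega(k\log^2k/\log\log k)$ nodes. They share a connectivity matrix, are nearly balanced, and differ only by exchanging the proportions of two blocks. We then consider models in which each block departs from a background connection probability toward boundedly many other blocks. We prove that $O(k\log k)$ nodes identify every such model among all block models, and that this order is optimal.

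## 1 Introduction

Network data are often described by assigning each node to a hidden block and letting connection probabilities depend only on the blocks (Holland et al., 1983). The fitted parameters can be interpreted only if the distribution of the data determines them, and this depends on the size of the observed graph.

As an example, consider a study that records the friendship graphs of many classrooms, each with $n$ students. More classrooms give a better estimate of the distribution of an $n$-node graph. They cannot separate two models that share this distribution. A method of moments that counts subgraphs on at most $n$ nodes of one large network has the same limit. A basic question is therefore how large $n$ must be in terms of the number of blocks $k$.

### 1.1 Related Work

Allman et al. (2009, 2011) established identifiability of block models for generic parameters. Celisse et al. (2012) showed that $2k$ nodes suffice when the blocks have distinct expected degrees. Bickel et al. (2011) identified the parameters from counts of small trees under a linear independence condition. These results leave out models with coinciding degrees, which arise whenever the blocks have symmetries.

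The question for all parameters has been studied in combinatorics, as the forcing of generalized quasirandom graphs. Lovász and Sós (2008) proved that $(10k)^k+k$ nodes suffice, and Lovász (2012) reduced this to $4(2k+3)^8$.

The closest work to ours is Grzesik et al. (2024). They proved that $4k^2-k$ nodes suffice in general and that $2k+1$ suffice for distinct degrees. They also gave a linear lower bound and left the order of growth open. To our knowledge, no superlinear lower bound was known.

Our proofs use several established ideas. The lower bound combines parity gadgets in the style of Cai et al. (1992) with the classical fact that alternating polynomials are divisible by the Vandermonde determinant. The upper bound uses edge subdivision to avoid multiple edges (see Lovász, 2012) and a rank argument for Hadamard extensions (see Gordon and Schulman, 2022). It also uses the structure of automorphism groups of bounded-degree graphs (Luks, 1982; Babai et al., 1982). Its halving step is related to the counting argument of Müller (1977) for edge reconstruction.

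### 1.2 Contributions

First, we show that some $k$-block models need $\Omega(k\log^2k/\log\log k)$ nodes, which rules out a linear bound. Next, we show that the worst case over sparse block models is $\Theta(k\log k)$. The upper bound allows arbitrary proportions and places no restriction on the competing model.

## 2 Minimum-Size Identification Problem

A *$k$-block model* $\theta=(\pi,P)$ consists of a positive probability vector $\pi\in\mathbb R^k$ and a symmetric matrix $P\in[0,1]^{k\times k}$. To generate the graph $G_n(\theta)$, draw labels $z_1,\dots,z_n$ independently from $\pi$. Then join each pair $i<j$ independently with probability $P_{z_iz_j}$. The labels are not observed. Logarithms are to base 2.

**Assumption 1.** *The rows of $P$ are pairwise distinct.*

We impose this on all models. It loses no generality, since merging blocks with equal rows does not change the law of any $G_n$. Two models are *isomorphic* if a bijection between their blocks preserves $\pi$ and $P$.

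**Definition 1 (Identification Size).** Let $N(\theta)$ be the least $n$ with the following property: every model $\theta'$, with any number of blocks, for which $G_n(\theta')$ and $G_n(\theta)$ have the same law is isomorphic to $\theta$. Let $N(k)$ be the maximum of $N(\theta)$ over $k$-block models.

**Problem 1.** Is $N(k)=O(k)$?

For a fixed matrix $P$ and a fixed graph $F$ on $[n]$, the probability that $G_n(\theta)=F$ is

$$
\Phi_F(\pi)=\sum_{z\in[k]^n}\ \prod_{i}\pi_{z_i}\prod_{ij\in E(F)}P_{z_iz_j}\prod_{ij\notin E(F)}(1-P_{z_iz_j}).\tag{1}
$$

This is a homogeneous polynomial of degree $n$ in $\pi$. It is invariant under every permutation of the blocks that preserves $P$. We will construct two inequivalent vectors of proportions on which all invariant polynomials of low degree agree. All proofs are in Appendix A.

### 2.1 Hidden Parity and a Superlinear Lower Bound

Fix integers $b_1,\dots,b_h\ge2$ with $h\ge1$. Consider the rooted tree of height $h$ in which each vertex at height $j\geq1$ has $b_j$ numbered children. Set

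$$
R=b_1\cdots b_h,\qquad D=\frac R2\sum_{j=1}^h(b_j-1).
$$

The tree has $R$ leaves. Let $\mathcal G$ be its group of rooted automorphisms, which need not respect the numbering.

An element $g\in\mathcal G$ sends child $i$ of $v$ to child $\sigma_{g,v}(i)$ of $g(v)$, for a permutation $\sigma_{g,v}$. Let $\chi_v(g)$ be the product of $\operatorname{sgn}\sigma_{g,u}$ over all internal vertices $u$ of the subtree rooted at $v$, including $v$. Thus $\chi_v=1$ at a leaf. We write $\chi$ for $\chi_{\rm root}$.

We assign values to the tree using the Chebyshev polynomials, defined by $T_b(\cos t)=\cos bt$. The root has value $0$. If a vertex at height $j$ has value $\xi\in(-1,1)$, its children receive the solutions of $T_{b_j}(y)=\xi$ in increasing order. There are $b_j$ distinct solutions, all in $(-1,1)$.

A child's value determines its parent's value, so by induction the values at each height are distinct. Let $x\in\mathbb R^R$ be the vector of leaf values, and write $(x\circ g)_\ell=x_{g(\ell)}$.

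**Lemma 1.** *Every polynomial $f$ on $\mathbb R^R$ of degree less than $D$ satisfies $\sum_{g\in\mathcal G}\chi(g)f(x\circ g)=0$.*

**Example 1.** Let $h=2$ and $b_1=b_2=2$, so that $D=4$ and $x$ has the form $(-u,u,-w,w)$. Up to scaling, the lowest-degree polynomial with $f(y\circ g)=\chi(g)f(y)$ is $(y_1-y_2)(y_3-y_4)(y_1+y_2-y_3-y_4)$. It has degree 3 and vanishes at $x$.

We next build a graph $H$ whose automorphisms record $\chi$. Its vertices will be the blocks of our models.

**Definition 2 (Parity Graph).** The graph $H$ consists of terminals and gates.

- Each tree vertex $v$ has two *terminals* $(v,s)$, $s=\pm1$.
- Suppose $v$ has children $v_1,\dots,v_b$. For each nonempty $I\subseteq[b]$ there are two terminals $(v,I,s)$. We identify $(v,\{i\},s)=(v_i,s)$ and $(v,[b],s)=(v,s)$.
- For each such $v$ and $I$, each $i\in[b]\setminus I$, and all signs $s,s'$, there is a *gate*. It is a triangle on three new vertices, called corners 1, 2 and 3. These are joined, respectively, to
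$$
(v,I,s),\qquad (v,\{i\},s'),\qquad \big(v,I\cup\{i\},\,ss'\eta(I,i)\big),
$$
where $\eta(I,i)=(-1)^{|\{j\in I:\,j>i\}|}$.

**Lemma 2.** *The parity graph has the following properties.*

*(a) Each leaf contributes 2 vertices. Each tree vertex with $b$ children contributes at most $7b2^b$ further vertices, and exactly 26 if $b=2$. If all $b_j=2$, the maximum degree is at most 8.*

*(b) Each $g\in\mathcal G$ induces an automorphism $\hat g$ of $H$ that preserves corner numbers and maps $(v,s)$ to $(g(v),\chi_v(g)s)$.*

*(c) An automorphism that preserves corner numbers and fixes every leaf terminal fixes every terminal.*

*(d) For each edge, some third vertex is adjacent to exactly one of its endpoints.*

Placing the values $x$ in the proportions of the leaf terminals gives the answer to Problem 1.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$. Let $a,p,q\in[0,1]$ with $q\notin\{a,p\}$, and let $\epsilon>0$. There are non-isomorphic $k$-block models $\theta=(\pi,P)$ and $\theta'=(\pi',P)$ such that:*

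*(a) $P$ has diagonal entries $a$ and off-diagonal entries in $\{p,q\}$;*

*(b) $\pi'$ is obtained by exchanging two entries of $\pi$, and $|k\pi_u-1|\le\epsilon$ for all $u$;*

*(c) $G_n(\theta)$ and $G_n(\theta')$ have the same law for all $n\le c\,k\log^2k/\log\log k$.*

*In particular, $N(k)=\Omega(k\log^2k/\log\log k)$. If (c) is required only for $n\le c\,k\log k$, then $P$ can be chosen with at most 8 off-diagonal entries equal to $p$ in each row.*

**Remark 1.** Taking $a>p>q$ with $p-q$ small makes $P$ positive definite. Hence full rank, assortativity and near balance together do not restore a linear bound. Also, the law of $G_n$ determines the homomorphism densities of all simple graphs on at most $n$ vertices. The same lower bound therefore holds for forcing $k$-step graphons.

## 3 Identification of Sparse Block Models

We now show that the last statement of Theorem 1 is optimal.

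**Definition 3 (Sparse Model).** A model is *$\Delta$-sparse* if, for some $q$, each row of $P$ has at most $\Delta$ off-diagonal entries different from $q$. Let $N_\Delta(k)$ be the maximum of $N(\theta)$ over $\Delta$-sparse $k$-block models.

We will subtract $q$ from $P$ and delete some blocks, so we need a more general object. A *weighted matrix* $\mu=(\pi,B)$ consists of a positive vector, not necessarily normalized, and a real symmetric matrix with distinct rows. For a map $\varphi$ into its blocks, write $\pi_\varphi=\prod_i\pi_{\varphi(i)}$. For a simple graph $F$, let

$$
t(F,\mu)=\sum_{\varphi}\pi_\varphi\prod_{ij\in E(F)}B_{\varphi(i)\varphi(j)},\tag{2}
$$

where $\varphi$ ranges over all maps from $V(F)$ to the blocks. Two weighted matrices are *$n$-equivalent* if these numbers agree for all $F$ with at most $n$ vertices.

**Definition 4 (Test).** Let $F$ be a simple graph with $m$ pairwise non-adjacent *roots*. In (2), fix the images of the roots and omit their weights. The result is a function of these $m$ images. A *test of size $s$* is a linear combination of such functions, with fixed coefficients, in which every graph has at most $s$ non-root vertices.

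Tests have two properties that we use throughout.

- Tests can be multiplied, and their sizes add. Indeed, gluing graphs along non-adjacent roots creates no multiple edges.
- If $\tau$ has $m$ roots and size $s$, its *total* $\sum_\varphi\pi_\varphi\tau(\varphi)$ is the same for any two $(m+s)$-equivalent weighted matrices.

**Lemma 3.** *For each $m\geq1$ there is a test $E_m$ with $m$ roots and size at most $3m$ such that, in every weighted matrix, $E_m(\varphi)>0$ if $\varphi$ is injective and $E_m(\varphi)=0$ otherwise.*

Let $\Pi=\operatorname{diag}(\pi)$, and define

$$
Q=B\Pi B\Pi B,\qquad L(u_1,\dots,u_r)=\sum_z\pi_z\prod_{i=1}^rQ_{zu_i}.
$$

An entry of $Q$ is a test of size 2. It is given by a path of length three, or by a triangle if the two roots coincide. Likewise, $L$ is a test of size $2r+1$, even when roots are repeated.

The *skeleton* of $\mu$ is the graph on its blocks, with loops allowed, in which $uv$ is an edge if $Q_{uv}\ne0$. A *component* of $\mu$ is a connected component of the skeleton, with the restrictions of $\pi$ and $B$. It is *null* if it has no edge or loop.

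**Lemma 4.** *(a) The rows of $Q$ are distinct, $B$ is determined by $\pi$ and $Q$, and $B$ vanishes between different components.*

*(b) Consider two non-null components in which each row of $Q$ has at most $\kappa$ nonzero entries. Suppose a bijection between them preserves $Q$. Suppose it also preserves $L(u_1,\dots,u_r)$ whenever $1\le r\le\kappa$ and all $u_i$ lie within distance 3 of a common block. Then it preserves $\pi$ and $B$.*

We want a polynomial in these local statistics that selects a single isomorphism type of component. There are $O(k)$ statistics with $O(k)$ values each, so direct interpolation has quadratic degree. The next lemma does better. Recall that a *section* of a group is a quotient of a subgroup.

**Lemma 5.** *Let $k\geq2$, $|V|\le k$ and $|\Omega|\le2k$. Let $\Gamma\le\operatorname{Sym}(V)$ be a group whose simple sections have order at most $\kappa!$. Let $\mathcal X$ be a nonempty set of maps $V\to\Omega$ that is a union of at most $2k$ cosets $\varphi\Gamma=\{\varphi\circ\gamma:\gamma\in\Gamma\}$.*

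*Let $y_1,\dots,y_J:\mathcal X\to\mathbb R$ and $w_1,\dots,w_J\in V$. Suppose that for all $j$ and $z\in\Omega$, the function $y_j$ takes at most $M$ values on $\{\varphi\in\mathcal X:\varphi(w_j)=z\}$.*

*Then there is a polynomial $f$ of degree $O_\kappa(M(J+k\log k))$ such that the set $\{\varphi\in\mathcal X:f(y_1(\varphi),\dots,y_J(\varphi))\ne0\}$ is nonempty and every $y_j$ is constant on it.*

**Theorem 2.** *For every $\Delta$ there is a constant $C_\Delta$ such that every $\Delta$-sparse model $\theta$ with $k\ge2$ blocks satisfies $N(\theta)\le C_\Delta\,k\log k$.*

Theorems 1 and 2 together give the order of growth for sparse models.

**Corollary 1.** *For every fixed $\Delta\ge8$, we have $N_\Delta(k)=\Theta(k\log k)$.*

## 4 Conclusion

We showed that linearly many nodes do not identify all stochastic block models, and that $\Theta(k\log k)$ nodes are necessary and sufficient for sparse models. We have not determined the order of $N(k)$ for unrestricted models. Our hard instances also share their connectivity matrix, so they do not show that recovering $P$ alone takes superlinearly many nodes.

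## Appendix A: Proofs

### A.1 Proof of Lemma 1

For $0\le j\le h$, let $\mathcal G_j$ be the group of the tree with branching numbers $b_1,\dots,b_j$. Let $x_j(\xi)$ be its vector of leaf values when its root has value $\xi\in(-1,1)$. Put $r_j=b_1\cdots b_j$ and $D_j=\frac{r_j}2\sum_{i\le j}(b_i-1)$. Then $r_0=1$, $D_0=0$, and

$$
D_j=b_jD_{j-1}+\binom{b_j}2r_{j-1}.\tag{3}
$$

Define $A_jf(\xi)=\sum_{g\in\mathcal G_j}\chi(g)f(x_j(\xi)\circ g)$. We claim that there is a function $\omega_j$ such that every monomial $f$ of degree $t$ satisfies

$$
A_jf=\omega_j\,\rho_f\quad\text{for a polynomial }\rho_f\text{ with }\deg\rho_f\le(t-D_j)/r_j.\tag{4}
$$

A negative bound means that $\rho_f=0$. The lemma follows by linearity from the case $j=h$, $\xi=0$.

For $j=0$ we have $A_0f(\xi)=\xi^t$, so we take $\omega_0=1$. Now let $j\ge1$ and $b=b_j$, and let $\xi_1<\dots<\xi_b$ be the roots of $T_b-\xi$. Write $f=f_1\cdots f_b$, where $f_i$ is a monomial in the leaves below child $i$ of the root.

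An element $g\in\mathcal G_j$ consists of a permutation $\sigma$ of the children and elements $g_1,\dots,g_b\in\mathcal G_{j-1}$. We have $\chi(g)=\operatorname{sgn}\sigma\prod_i\chi(g_i)$. The restriction of $x_j(\xi)\circ g$ to subtree $i$ is $x_{j-1}(\xi_{\sigma(i)})\circ g_i$. Summing first over the $g_i$ gives

$$
A_jf(\xi)=\det\big[A_{j-1}f_i(\xi_l)\big]_{i,l}
=\det\big[\rho_{f_i}(\xi_l)\big]_{i,l}\ \prod_{l}\omega_{j-1}(\xi_l).
$$

The last determinant is an alternating polynomial in $\xi_1,\dots,\xi_b$. It therefore equals $\prod_{l<l'}(\xi_{l'}-\xi_l)$ times a symmetric polynomial $S$. By induction, either $S=0$ or

$$
\deg S\le\frac{t-bD_{j-1}}{r_{j-1}}-\binom b2=\frac{t-D_j}{r_{j-1}},
$$

where the equality is (3).

Express $S$ in the elementary symmetric polynomials $e_1,\dots,e_b$. Its degree in $e_b$ is at most $(\deg S)/b$. At the roots of $T_b-\xi$, the values $e_1,\dots,e_{b-1}$ do not depend on $\xi$, and $e_b$ is affine in $\xi$. Hence $S(\xi_1,\dots,\xi_b)$ is a polynomial in $\xi$ of degree at most $(t-D_j)/r_j$. This proves (4) with

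$$
\omega_j(\xi)=\prod_{l<l'}(\xi_{l'}-\xi_l)\prod_l\omega_{j-1}(\xi_l).\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

(a) A tree vertex with $b$ children adds $2(2^b-1-b)$ terminals and $4b(2^{b-1}-1)$ gates. This is at most $2^{b+1}+6b2^b\le7b2^b$ vertices, and it is 26 for $b=2$. Corners have degree 3. In a binary tree, a terminal meets at most four gates of its own tree vertex and at most four gates of the parent.

(b) Fix $g$ and an internal vertex $v$, and write $\sigma=\sigma_{g,v}$. Let $\operatorname{inv}(I)$ be the number of pairs in $I$ whose order is reversed by $\sigma$. Define

$$
\varepsilon(I)=(-1)^{\operatorname{inv}(I)}\prod_{i\in I}\chi_{v_i}(g),\qquad
\hat g(v,I,s)=\big(g(v),\sigma(I),\varepsilon(I)s\big).
$$

Since $\varepsilon(\{i\})=\chi_{v_i}(g)$ and $\varepsilon([b])=\chi_v(g)$, this definition respects the identifications in Definition 2. It is a bijection on terminals and acts on $(v,s)$ as stated.

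Let $i\notin I$ and $j\in I$. The pair $\{i,j\}$ is reversed precisely when exactly one of $j>i$ and $\sigma(j)>\sigma(i)$ holds. Therefore

$$
\varepsilon(I\cup\{i\})\,\eta(I,i)=\varepsilon(I)\,\varepsilon(\{i\})\,\eta(\sigma(I),\sigma(i)).\tag{5}
$$

Map the gate $(v,I,i,s,s')$ to the gate $(g(v),\sigma(I),\sigma(i),\varepsilon(I)s,\varepsilon(\{i\})s')$, preserving corner numbers. This is a bijection on gates. The edges from corners 1 and 2 to their terminals are preserved by definition. The edge from corner 3 is preserved by (5).

(c) The gates are the connected components of the subgraph induced by the corners, so the automorphism permutes them. A gate is determined by the terminals at its corners 1 and 2. Indeed, the second terminal $(v_i,s')$ determines $v$, $i$ and $s'$, and the first then determines $I$ and $s$.

Suppose that the terminals $(v,I,\pm1)$ and $(v,\{i\},\pm1)$ are fixed. Then the four gates indexed by $(v,I,i)$ are fixed, and hence so are $(v,I\cup\{i\},\pm1)$. The claim follows by induction on the height of $v$ and then on $|I|$.

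(d) The three terminals of a gate are distinct. For an edge between two corners, take the terminal of either corner. For an edge between a corner and its terminal, take another corner of that gate. $\blacksquare$

### A.3 Proof of Theorem 1

*The models.* Take any branching numbers for which $H$ has at most $k$ vertices. Add isolated vertices until there are exactly $k$, and let every $\hat g$ fix them. Let $P$ equal $a$ on the diagonal, $p$ on the edges of $H$, and $q$ elsewhere.

If two rows $u\ne v$ were equal, then $P_{uv}=a\ne q$, so $uv$ would be an edge. Lemma 2(d) then gives a column in which the rows differ. Thus Assumption 1 holds.

For $y\in\mathbb R^R$, assign the following marks to the blocks.

| Block | Mark |
|---|---|
| leaf terminals $(\ell,+1)$ and $(\ell,-1)$ | $2+y_\ell$ and $5+y_\ell$ |
| corners 1, 2, 3 | 7, 8, 9 |
| root terminals with signs $+1$ and $-1$ | 10 and 11 |
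| all other terminals | 12 |
| isolated vertices | 13 |

Let $w(y)$ be the vector with entries $1+\delta\cdot\text{mark}$, where $\delta>0$. Let $w'(y)$ be the same vector with the two root entries exchanged. Obtain $\pi$ and $\pi'$ by dividing $w(x)$ and $w'(x)$ by their common sum. Part (a) holds, and part (b) holds for small $\delta$.

*The models are not isomorphic.* An isomorphism would preserve the graph $H$, since $p\ne q$, and would carry marks to equal marks. The entries of $x$ are distinct and lie in $(-1,1)$, so it would fix every leaf terminal. It would also preserve corner numbers and exchange the two root terminals. This contradicts Lemma 2(c).

*The laws agree for $n<D$.* Fix a graph $F$ on $[n]$. With $\Phi_F$ as in (1), put

$$
f(y)=\Phi_F(w(y))-\Phi_F(w'(y)).
$$

The maps $w$ and $w'$ are affine, so $\deg f\le n$.

By Lemma 2(b), composition with $\hat g$ takes the pair $(w(y),w'(y))$ to $(w(y\circ g),w'(y\circ g))$ if $\chi(g)=1$. It gives the same pair in reverse order if $\chi(g)=-1$. Since $\Phi_F$ is invariant under $\hat g$, we get $f(y\circ g)=\chi(g)f(y)$. Lemma 1 now gives

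$$
|\mathcal G|\,f(x)=\sum_{g}\chi(g)f(x\circ g)=0.
$$

By homogeneity, $\Phi_F(\pi)=\Phi_F(\pi')$.

*Choice of the tree.* Put

$$
\Lambda=\log(k/42),\quad b=\lfloor\Lambda/2\rfloor,\quad
h_2=\Big\lfloor\frac{\Lambda}{2\log b}\Big\rfloor,\quad h_1=\lfloor\Lambda-h_2\log b\rfloor .
$$

Let the lowest $h_1$ levels have branching number 2, and let the next $h_2$ levels have branching number $b$. Then $h_1\ge b$, and $R=2^{h_1}b^{h_2}$ lies in $(k/84,\,k/42]$.

The binary levels have fewer than $R$ internal vertices, and the upper levels have at most $2b^{h_2-1}$. By Lemma 2(a),

$$
|V(H)|\le2R+26R+14\cdot2^bb^{h_2}\le42R\le k .
$$

Moreover, $D\ge\frac R2h_2(b-1)=\Omega(k\log^2k/\log\log k)$. This proves (c).

For the last statement, take a binary tree in which $R$ is the largest power of two with $28R\le k$. Then $H$ has at most $k$ vertices and maximum degree at most 8. Also $D=\frac R2\log R=\Omega(k\log k)$. $\blacksquare$

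### A.4 Proof of Lemma 3

Let $\varphi$ and $\psi$ range over $m$-tuples of blocks, and let $\alpha$ range over $(m-1)$-tuples. Define

$$
K(\varphi,\psi)=\sum_\alpha\pi_\alpha\det\Big[\prod_{l=1}^{m-1}\big(1+B_{\varphi(i)\alpha(l)}B_{\psi(j)\alpha(l)}\big)\Big]_{i,j},
\qquad E_m(\varphi)=\sum_\psi\pi_\psi K(\varphi,\psi)^2 .
$$

Each term of the determinant uses each row and each column once. Its expansion therefore corresponds to simple graphs, and $K$ is a test with $2m$ roots and size $m-1$. Hence $E_m$ is a test of size at most $3m$. If $\varphi$ is not injective, the determinant has two equal rows, so $E_m(\varphi)=0$.

Suppose that $\varphi$ is injective. It suffices to show that $K(\varphi,\varphi)>0$. Each determinant in this sum is the Gram determinant of the $m$ tensors $\bigotimes_l(1,B_{\varphi(i)\alpha(l)})$, so it is nonnegative. We show by induction on $m$ that some $\alpha$ makes these tensors linearly independent. The case $m=1$ is immediate.

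For $m>1$, choose a column $u$ on which the $m$ rows are not constant, and let $\beta$ be one of their values there. Let $I_1$ index the rows with value $\beta$, and let $I_2$ index the others. Form $\alpha$ from $u$ and the $|I_1|-1$ and $|I_2|-1$ columns that induction provides for the two sets.

Consider a linear relation among the tensors. Apply $(t_0,t_1)\mapsto t_1-\beta t_0$ to the factor for $u$. Apply $(t_0,t_1)\mapsto t_0$ to the factors chosen for $I_1$. This removes the terms in $I_1$ and leaves nonzero multiples of independent tensors for $I_2$. So the coefficients in $I_2$ vanish. Projecting the original relation onto the factors chosen for $I_1$ shows that the other coefficients vanish too. $\blacksquare$

### A.5 Proof of Lemma 4

(a) The symmetric matrix $S=\Pi^{1/2}B\Pi^{1/2}$ satisfies $S^3=\Pi^{1/2}Q\Pi^{1/2}$. Since $S$ and $S^3$ have the same kernel, so do $B$ and $Q$. Equal rows of $Q$ would therefore give equal rows of $B$.

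Moreover, $S$ is the unique real symmetric cube root of $S^3$. Interpolating the cube root on the eigenvalues expresses $S$ as a polynomial in $S^3$. Thus $B$ is determined by $\pi$ and $Q$, and it vanishes between components.

(b) Let $w$ be a block of the first component. Choose $u$ with $Q_{wu}\ne0$, and let $Y=\{v\ne w:Q_{vu}\ne0\}$. Then $|Y|\le\kappa-1$.

For each $v\in Y$, choose $u_v$ with $Q_{vu_v}\ne Q_{wu_v}$. One of these two entries is nonzero, so $u_v$ is within distance 3 of $w$. We have

$$
\sum_z\pi_zQ_{zu}\prod_{v\in Y}(Q_{zu_v}-Q_{vu_v})
=\pi_w\,Q_{wu}\prod_{v\in Y}(Q_{wu_v}-Q_{vu_v}),
$$

because every term with $z\ne w$ vanishes.

The left side is a linear combination of the values of $L$ named in the lemma, with coefficients determined by $Q$. The coefficient of $\pi_w$ on the right is nonzero and is also determined by $Q$. The same identity holds at the image of $w$, so the bijection preserves $\pi_w$. By (a), it then preserves $B$. $\blacksquare$

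### A.6 Proof of Lemma 5

We use the following theorem of Babai et al. (1982). *For every $t$ there is a constant $\lambda$ such that a primitive permutation group of degree $b$, all of whose nonabelian composition factors have order at most $t$, has order at most $b^\lambda$.* We take $t=\kappa!$.

*Subgroups with small orbits.* On each orbit of $\Gamma$, choose a maximal chain of invariant partitions, running from the whole orbit down to singletons. The parts form a forest under inclusion.

Let $X$ be a non-singleton part with $b_X$ children. By maximality, the setwise stabilizer of $X$ induces a primitive group $G_X$ on these children. This group is a section of $\Gamma$, so $|G_X|\le b_X^\lambda$. The numbers $b_X$ along the path from an orbit to any of its points multiply to the size of that orbit. Hence

$$
\sum_X|X|\log|G_X|\le\lambda\sum_X|X|\log b_X\le\lambda\,k\log k.\tag{6}
$$

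For $d=1,2,4,\dots$, let $\Gamma_d$ be the subgroup that fixes setwise every child of every part $X$ with $|X|>d$. Its orbits have size at most $d$. Imposing these conditions from the top down shows that

$$
|\Gamma:\Gamma_d|\le\prod_{|X|>d}|G_X| .
$$

Thus $\mathcal X$ is a union of at most $n_d=2k\prod_{|X|>d}|G_X|$ cosets of $\Gamma_d$. On each of them, $\varphi(w_j)$ takes at most $d$ values, so $y_j$ takes at most $Md$ values.

*The polynomial.* We maintain a nonempty set of survivors, initially $\mathcal X$, and start with $f=1$. At step $j$, let $s$ be the number of values of $y_j$ on the survivors. Note that $s\le2kM$.

We keep one of these values and multiply $f$ by $y_j-\beta$ for each of the other values $\beta$. This adds $s-1$ to the degree. The new survivors are the maps on which $f$ is still nonzero, so after $J$ steps every $y_j$ is constant on them. It remains to choose which value to keep.

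If $s<2M$, keep any value. Otherwise, let $d\le k$ be the power of two with $2Md\le s<4Md$, and call $d$ the scale of the step. Call a coset of $\Gamma_d$ *live* if it contains a survivor. The survivors in each live coset show at most $Md\le s/2$ of the $s$ values. By averaging, some value is shown by at most half of the live cosets. Keep that value.

For each $d$, the number of live cosets never increases and is always at least one. Each step of scale $d$ reduces it by a factor of at least two, so there are at most $\log n_d$ such steps. Summing over powers of two and using (6),

$$
\begin{aligned}
\deg f&\le2MJ+\sum_{d\le k}4Md\log n_d\\
&\le2MJ+8Mk\log(2k)+8M\sum_X|X|\log|G_X|\\
&=O_\kappa\big(M(J+k\log k)\big).\qquad\blacksquare
\end{aligned}
$$

### A.7 Proof of Theorem 2

Implicit constants in this proof depend only on $\Delta$. Let $n=\lfloor C_\Delta k\log k\rfloor$ with $C_\Delta$ sufficiently large. Suppose that $G_n(\theta')$ and $G_n(\theta)$ have the same law.

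Let $q$ be the background value of $\theta$. Subtract $q$ from every entry of both connectivity matrices to obtain weighted matrices $\mu$ and $\mu'$. If $X_{ij}$ are the edge indicators of $G_n(\theta)$ and $F$ has at most $n$ vertices, then

$$
t(F,\mu)=\mathbb E\prod_{ij\in E(F)}(X_{ij}-q).
$$

The same holds for $\mu'$, so $\mu$ and $\mu'$ are $n$-equivalent. We show that they are isomorphic.

*Step 1: the competing model is small and has a sparse skeleton.* The total of $E_{k+1}$ is zero for $\mu$, and hence for $\mu'$. By Lemma 3, $\mu'$ has at most $k$ blocks.

In $\mu$, each row of $Q$ has at most $\kappa=(\Delta+1)^3$ nonzero entries. Consider the nonnegative test

$$
E_{\kappa+1}(u_1,\dots,u_{\kappa+1})\prod_{i=1}^{\kappa+1}Q_{u_0u_i}^2 .
$$

Its total is positive exactly when some row of $Q$ has more than $\kappa$ nonzero entries. So the same row bound holds in $\mu'$.

*Step 2: common components can be removed.* By Lemma 4(a), $t(F,\cdot)$ is additive over components when $F$ is connected. It is also multiplicative over the connected components of $F$. Deleting a pair of isomorphic components, one from each weighted matrix, therefore preserves $n$-equivalence.

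Delete such pairs until none remains, and call the results $\nu$ and $\nu'$. If both are empty, we are done.

Otherwise, at least one of them has a non-null component. To see this, note that they have equal total weight, by taking $F$ to be a single vertex. Each has at most one null component, since the rows of $Q$ are distinct. If there were no other components, both would consist of one null block of the same weight, and this pair would have been deleted.

*Step 3: restricting to copies of one skeleton.* Among all components of $\nu$ and $\nu'$, let $V$ be one with the most edges, counting loops. Use its blocks as roots, and set

$$
\tau_0(\varphi)=E_{|V|}(\varphi)\prod_{uv\in E(V)}Q_{\varphi(u)\varphi(v)}^2 .
$$

This is a nonnegative test of size $O(k)$. Let $\mathcal X$ be the set of maps, into $\nu$ or into $\nu'$, on which it is positive.

These maps are injective and preserve edges. Since $V$ is connected and has the most edges, they are exactly the skeleton isomorphisms from $V$ onto components of $\nu$ or $\nu'$. In particular, $\mathcal X$ contains the identity map.

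Fix $v_0\in V$, and let $\Gamma$ be its stabilizer in the automorphism group of the skeleton of $V$. The maps in $\mathcal X$ with a given image of $v_0$ form one coset of $\Gamma$. So $\mathcal X$ is a union of at most $2k$ cosets.

As in Luks (1982), consider the pointwise stabilizers of the successive balls around $v_0$. They form a normal series of $\Gamma$. An automorphism that fixes a ball pointwise permutes the at most $\kappa$ neighbors of each vertex in it. Hence each factor of the series embeds in a direct power of $\operatorname{Sym}(\kappa)$. Every simple section of $\Gamma$ is therefore a section of $\operatorname{Sym}(\kappa)$ and has order at most $\kappa!$.

*Step 4: selecting one component.* For each $w\in V$, take the following statistics of $\varphi$:

- $Q_{\varphi(w)\varphi(u)}$, for each edge or loop $wu$ of $V$;
- $L(\varphi(u_1),\dots,\varphi(u_r))$, for $1\le r\le\kappa$ and all $u_1,\dots,u_r$ within distance 3 of $w$.

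There are $J=O(k)$ such statistics $y_j$, each a test of size $O(1)$. Each is evaluated at a bounded tuple of blocks within distance 3 of $\varphi(w)$. It therefore takes $O(1)$ values on $\mathcal X$ once $\varphi(w)$ is given.

Lemma 5 provides a polynomial $f$ of degree $O(k\log k)$. The test

$$
\tau=\tau_0\cdot f(y_1,\dots,y_J)^2
$$

is nonnegative, has at most $k$ roots, and has size $O(k\log k)$. It is positive on a nonempty subset of $\mathcal X$, on which all the statistics are constant.

By Lemma 4(b), the images of the maps in this subset are isomorphic components. By Step 2, they all lie in $\nu$ or all lie in $\nu'$. The total of $\tau$ is thus positive for one of $\nu,\nu'$ and zero for the other. This contradicts $n$-equivalence when $C_\Delta$ is large enough.

Hence $\nu$ and $\nu'$ are empty, and $\theta'$ is isomorphic to $\theta$. $\blacksquare$
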